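\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand\BBM{\mathbb{M}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\CIS}{CIS}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Signs in positive Gaussian DAG models]{Signs of Partial Correlations and Minors in Positive Gaussian DAG Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
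In a linear Gaussian structural equation model with non-negative coefficients all correlations are non-negative, but partial correlations need not be. We ask which partial correlations, and more generally which minors of the covariance matrix, have a sign that is fixed by the directed acyclic graph. We give a necessary and sufficient graphical criterion. When the coefficients are strictly positive, it shows that each partial correlation has range $\{0\}$, $(0,1)$, $(-1,0)$ or $(-1,1)$, and it tells which. We prove that the criterion can be checked in randomized polynomial time for every minor, although the problem contains the even directed cycle problem and becomes NP-hard when feedback is allowed. As an application, we find the orderings that are conditionally increasing in sequence (CIS) throughout a positive model, and we characterize inclusion between positive models.
\end{abstract}

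\maketitle

\section{Introduction}

In many applications of graphical models, the direction of each causal effect is known while its size is not. This is the premise of qualitative probabilistic networks \cite{Wel90} and of signed causal diagrams in epidemiology \cite{VR10}. Such knowledge becomes testable when it fixes the sign of an observable association. If the data show the opposite sign, then the diagram is wrong, and this can be seen without measuring all of its variables.

The linear Gaussian version of this setting was studied by Lodhia, H\"utter, Uhler and Zwiernik \cite{LHUZ}. Let $G$ be a directed acyclic graph (DAG) on $V=[m]$. The model $\BBM(G)$ consists of the distributions of
\begin{equation}\label{eq:sem}
X=\Lambda X+\varepsilon,\qquad \varepsilon\sim\mathcal N_m(0,D),
\end{equation}
where $\Lambda_{vu}=0$ unless $u\to v$ in $G$, and $D$ is diagonal with entries $d_v>0$. The positive model $\BBM_+(G)$ of \cite{LHUZ} is obtained by requiring $\Lambda\ge0$. We write $\BBM_{++}(G)$ for its dense subset on which every arrow has a strictly positive coefficient.

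Positivity forces certain partial correlations to be non-negative and others to be non-positive. The first kind appears when a variable is regressed on its predecessors in a topological ordering. The second kind appears between the two parents in a v-structure, given all other variables \cite[Theorem~2.5 and Lemma~4.4]{LHUZ}. The purpose of this paper is to find \emph{all} sign constraints of this type.

A natural guess is that each d-connecting path contributes a sign, which is reversed at every collider. To see that this is wrong, take the DAG with arrows
\begin{equation}\label{eq:six}
1\to2,\qquad 2\leftarrow3\to5\leftarrow4\to6\leftarrow2 .
\end{equation}
Let $\Lambda_{23}=a$, and let all other coefficients and all noise variances be $1$. The only path between $1$ and $2$ is the arrow $1\to2$, and yet
\begin{equation}\label{eq:sixcov}
\Cov(X_1,X_2\mid X_5,X_6)=\frac{5-a}{2a^2-2a+11}
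\end{equation}
is negative for $a>5$.

It costs little to treat all minors of the covariance matrix $\Sigma$ at once. Let $A=(a_1,\dots,a_k)$ and $B=(b_1,\dots,b_k)$ be ordered sets of vertices with $k\ge1$, and let $S\subset V$, with $A,B,S$ pairwise disjoint. Put
\[
\Delta\;=\;\det\Sigma_{AS,BS}\;=\;\det\Sigma_{S,S}\cdot\det\Cov(X_A,X_B\mid X_S).
\]
Up to the order of rows and columns, every non-principal minor has this form. For $A=(i)$ and $B=(j)$ it has the sign of the partial correlation $\rho_{ij\cdot S}$. Vertices outside $A\cup B\cup S$ may be thought of as hidden.

\begin{definition}
A sign $\epsilon\in\{+1,-1\}$ is \emph{attainable} for $(G,A,B,S)$ if $\epsilon\Delta>0$ for some distribution in $\BBM_+(G)$ or, equivalently, in $\BBM_{++}(G)$.
\end{definition}

Our two main results are a graphical characterization of the attainable signs (Theorem~\ref{thm:sign}) and a randomized polynomial-time algorithm that finds them (Theorem~\ref{thm:alg}).

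Whether $\Delta$ vanishes identically is decided by d-separation when $k=1$ and by trek separation in general \cite{STD10}. Less is known about its sign. Sufficient conditions, for non-linear models, appear in \cite{Wel90,VR09,VR10}. For linear models, Pe\~na determined the sign of a partial covariance when the skeleton is a forest \cite{Pen20a}, and for a class of diagrams whose d-connecting paths have no colliders and share a subpath \cite{Pen20b}. The closest general result is due to Draisma, Sullivant and Talaska \cite{DST13}, who expanded $\Delta$ into monomials without cancellation and showed that each coefficient is plus or minus a power of two. That expansion can be exponentially long, and it can contain negative terms even when $\Delta$ is always positive (Example~\ref{ex:monomials}). We are not aware of an earlier complete criterion or efficient algorithm, even for $k=1$.

Several of our tools are borrowed. Expanding an inverse matrix over paths weighted by principal minors is classical, and Jones and West \cite{JW05} used it for undirected Gaussian models. Block matrices like the one in Section~\ref{sec:structure} are standard in least squares and in the theory of sign-solvability \cite{BS95}. Principal minors of the precision matrix of a DAG model were written as sums of squares in \cite{LUSB14}. Our algorithm compares a permanent with a determinant modulo $4$, a method of Bj\"orklund, Husfeldt and Kaski \cite{BHK22} that builds on \cite{Val79,VY89,BH19}. It applies here because the weights in our expansion are sums of squares, and the squares of a permanent and of the corresponding determinant agree modulo $4$.

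\subsection{Outline}
Section~\ref{sec:structure} proves the criterion and determines the range of every partial correlation. Section~\ref{sec:examples} shows by example why simpler rules fail. In Section~\ref{sec:inclusion} we apply the criterion to CIS orderings and decide when $\BBM_+(G)\subseteq\BBM_+(H)$; the case of equality was treated in \cite{LHUZ}. Section~\ref{sec:algorithm} contains the algorithm and the two hardness reductions.

\subsection{Notation}
The parents of $v$ form the set $\Pa(v)$. Each vertex counts as its own ancestor and descendant. A \emph{walk} may traverse arrows in either direction, and a \emph{path} is a walk without repeated vertices. An occurrence of a vertex on a walk is a \emph{collider} if two arrowheads of the walk meet there, and a \emph{top} if no arrowhead does. In particular, an end of a walk can be a top but not a collider. A path is \emph{d-connecting} given $S$ if its non-colliders lie outside $S$ and each collider has a descendant in $S$.

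We write $M_{I,J}$ for a submatrix and $AS$ for the list $A$ followed by the elements of $S$ in increasing order. If $x$ is a vector indexed by a set containing $J$, then $x^J=\prod_{e\in J}x_e$. Empty determinants equal $1$.

\section{Structure of signs on a DAG}\label{sec:structure}

\subsection{The criterion}
The following objects take the place of d-connecting paths.

\begin{definition}\label{def:thread}
A \emph{thread system} from $A$ to $B$ given $S$ is a family $\Pi$ of $k$ walks, the $l$-th leading from $a_l$ to $b_{\tau(l)}$ for some permutation $\tau$, such that:
\begin{enumerate}
\item[(T1)] no vertex occurs more than once in $\Pi$, except that a vertex may occur exactly twice, once as a collider and once as a top;
\item[(T2)] vertices of $S$ occur only as colliders.
\end{enumerate}
Let $\Col$ and $\Top$ be the sets of colliders and tops of $\Pi$, and put
\[
\sgn\Pi=\sgn(\tau)\,(-1)^{|\Col|},\qquad
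Z=\Col\setminus(S\cup\Top),\qquad Y=(S\cup\Top)\setminus\Col .
\]
A vertex is \emph{free} if it lies neither in $S$ nor on $\Pi$. The system is \emph{open} if
\begin{enumerate}
\item[(T3)] there are pairwise vertex-disjoint directed paths, one from each vertex of $Z$, that end in $Y$ and whose inner vertices are free.
\end{enumerate}
When $k=1$ we call $\Pi$ a \emph{thread}.
\end{definition}

Thus a thread may revisit a collider, and a collider may be opened by a top as well as by a vertex of $S$. On the other hand, different colliders must be opened disjointly.

\begin{theorem}\label{thm:sign}
A sign $\epsilon$ is attainable for $(G,A,B,S)$ if and only if there is an open thread system of sign $\epsilon$ from $A$ to $B$ given $S$.
\end{theorem}

We prepare the proof with two lemmas. Let $C=V\setminus S$. Let $\Gamma$ be the bipartite graph with a \emph{variable node} $u$ for each $u\in C$, an \emph{equation node} $v'$ for each $v\in V$, and an edge $v'u$ whenever $u=v$ or $u\in\Pa(v)$.

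\begin{lemma}\label{lem:dictionary}
Thread systems correspond bijectively to families of $k$ disjoint paths in $\Gamma$ joining $A$ to $B$. A system is open if and only if the variable nodes missed by these paths can be matched in $\Gamma$ to distinct equation nodes missed by these paths.
\end{lemma}

\begin{proof}
Given disjoint paths in $\Gamma$, contract their edges of the form $v'v$ and drop the primes. This gives walks in $G$. An occurrence of $v$ is a collider if it comes from $v'$ alone and a top if it comes from $v$ alone. It carries exactly one arrowhead if it comes from a contracted edge. These rules recover the paths from the walks. Under them, (T1) says that no node is used twice, and (T2) says that only variable nodes in $C$ are used.

Let $F$ be the set of free vertices. The missed variable nodes and the missed equation nodes are indexed, respectively, by
\begin{equation}\label{eq:UR}
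U_\Pi=F\cup Z\qquad\text{and}\qquad R_\Pi=F\cup Y .
\end{equation}
A matching as in the statement is an injection $\mu:F\cup Z\to F\cup Y$ that sends each vertex to itself or to a child. Since $Z$ is disjoint from the image, iterating $\mu$ from the vertices of $Z$ produces paths as in (T3). Conversely, such paths define $\mu$ on their non-final vertices, and we let $\mu$ fix the remaining free vertices.
\end{proof}

From now on we identify $\Pi$ with its edge set in $\Gamma$. It is convenient to let the diagonal of $I-\Lambda$ vary as well. Define $M$ by $M_{vv}=x_{vv}$, by $M_{vu}=-x_{vu}$ for $u\in\Pa(v)$, and by zero elsewhere. The edge $v'u$ of $\Gamma$ gets weight $x_{vu}$. For $\theta=(x,d)$ with positive entries, the matrix $\Sigma=M^{-1}DM^{-\top}$ arises from \eqref{eq:sem} with coefficients $x_{vu}/x_{vv}$ and noise variances $d_v/x_{vv}^2$. So these matrices range exactly over $\BBM_{++}(G)$.

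Consider the matrix
\[
Q=\begin{bmatrix}D&-M_{V,C}\\ (M_{V,C})^\top&0\end{bmatrix},
\]
whose rows and columns are indexed by the equation nodes followed by the variable nodes. Let $Q^{A,B}$ be obtained from $Q$ by replacing column $a_l$ with the unit vector at the variable node $b_l$, for $l=1,\dots,k$. Put $P=\det Q^{A,B}\in\mathbb Z[\theta]$.

\begin{lemma}\label{lem:expansion}
For positive $\theta$ we have $P=(\det M)^2\Delta$. As polynomials,
\begin{equation}\label{eq:expansion}
P=\sum_\Pi\sgn(\Pi)\,x^\Pi\,W_\Pi,\qquad
W_\Pi=\sum_{\substack{J\subseteq R_\Pi\\|J|=|U_\Pi|}}d^{R_\Pi\setminus J}\,\big(\det M_{J,U_\Pi}\big)^2,
\end{equation}
where $\Pi$ runs over all thread systems. If $\Pi$ is not open, then $W_\Pi=0$.
\end{lemma}

\begin{proof}
Let $K=\Sigma^{-1}=M^\top D^{-1}M$. The Schur complement of $D$ in $Q$ is $K_{C,C}$. Therefore
\[
\det Q=\det D\,\det K_{C,C}=(\det M)^2\det\Sigma_{S,S},
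\]
and the block of $Q^{-1}$ on the variable nodes is $(K_{C,C})^{-1}=\Cov(X_C\mid X_S)$. The matrix $Q^{-1}Q^{A,B}$ is the identity with column $a_l$ replaced by column $b_l$ of $Q^{-1}$, for each $l$. Its determinant is $\det\big((Q^{-1})_{A,B}\big)$, which proves the first claim.

The same Schur complement and the Cauchy--Binet formula show that the principal minor of $Q$ on the equation nodes indexed by $R$ and the variable nodes $U$ equals
\begin{equation}\label{eq:principal}
d^R\det\big((M_{R,U})^\top(D_{R,R})^{-1}M_{R,U}\big)
=\sum_{J\subseteq R,\ |J|=|U|}d^{R\setminus J}(\det M_{J,U})^2 .
\end{equation}

Now write $P=\sum_\phi\sgn(\phi)\prod_yQ^{A,B}_{y,\phi(y)}$. In a non-zero term, $\phi(b_l)=a_l$ for all $l$. Following $\phi$ from each $a_l$ until it first reaches $B$ gives $k$ disjoint paths in $\Gamma$, that is, a thread system $\Pi$. On the other nodes $\phi$ is an arbitrary permutation, and summing over it gives $W_\Pi$ by \eqref{eq:principal}.

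Each path has an odd number of nodes. A cycle of $\phi$ made of $r$ paths thus has sign $(-1)^{r-1}$, and these cycles together contribute $\sgn\tau$. Two consecutive steps $u,v',w$ of a path contribute $-M_{vu}M_{vw}$. This equals $x_{vu}x_{vw}$ if $v\in\{u,w\}$, and $-x_{vu}x_{vw}$ otherwise, which is the case of a collider. This proves \eqref{eq:expansion}. Finally, $\det M_{J,U_\Pi}\neq0$ requires a matching of $U_\Pi$ to $J$, so the last claim follows from Lemma~\ref{lem:dictionary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
For positive $\theta$ every $x^\Pi W_\Pi$ is non-negative. If no open system has sign $\epsilon$, then Lemma~\ref{lem:expansion} gives $\epsilon\Delta\le0$.

Conversely, let $\Pi$ be open with sign $\epsilon$, and let $\mu$ be a matching as in Lemma~\ref{lem:dictionary}. Define $\theta^0$ as follows. Set $x=1$ on the edges of $\Pi\cup\mu$ and $x=0$ elsewhere. Set $d_v=0$ if $v'$ is covered by $\Pi\cup\mu$ and $d_v=1$ otherwise. The edges of $\mu$ do not touch $\Pi$, so $\Pi$ is the only thread system contained in $\Pi\cup\mu$. In $W_\Pi(\theta^0)$ only $J=\mu(U_\Pi)$ contributes, and it contributes $1$. Hence $P(\theta^0)=\epsilon$. By continuity $\epsilon P>0$, and so $\epsilon\Delta>0$, at all positive $\theta$ close to $\theta^0$.
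\end{proof}

\subsection{The range of a partial correlation}
For $k=1$, a sign that is fixed by the graph is always strict.

\begin{theorem}\label{thm:range}
Let $i,j\notin S$ be distinct, and consider the open threads from $i$ to $j$ given $S$. The set of values of $\rho_{ij\cdot S}$ on $\BBM_{++}(G)$ is
\begin{enumerate}
\item[(a)] $\{0\}$ if there are none, which happens exactly when $S$ d-separates $i$ and $j$;
\item[(b)] $(0,1)$ if there are some and all have an even number of colliders;
\item[(c)] $(-1,0)$ if there are some and all have an odd number of colliders;
\item[(d)] $(-1,1)$ if both parities occur.
\end{enumerate}
\end{theorem}

The weight of an open thread can vanish at special positive parameters, so strictness needs a separate argument.

\begin{lemma}\label{lem:strict}
Let $\pi$ be a d-connecting path from $i$ to $j$ given $S$ with the fewest colliders. Then $\pi$ is a thread, and $W_\pi>0$ for all positive $\theta$.
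\end{lemma}

\begin{proof}
Conditions (T1) and (T2) are clear, and $Z=\Col\setminus S$. For each $c\in Z$ choose a directed path $\gamma_c$ from $c$ that meets $S$ only in its last vertex $s(c)$.

We claim first that $\gamma_c$ meets $\pi$ only in $c$. Otherwise let $v$ be its next vertex on $\pi$, and replace the segment of $\pi$ between $c$ and $v$ by the segment of $\gamma_c$. On the new path, $c$ and the inserted vertices are non-colliders outside $S$. The vertex $v$ has a descendant in $S$, and if it is now a non-collider then it was one before. So the new path is d-connecting. It has lost the collider $c$ and can only have gained the collider $v$. If it has gained $v$, then the removed segment left $v$ along an outgoing arrow. By acyclicity that segment was not a directed path from $v$ to $c$, so it had an inner collider, which is also lost. In both cases minimality is contradicted.

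We claim next that no other $\tilde c\in Z$ has a directed path to $s(c)$ with free inner vertices. Otherwise let $w$ be the first vertex of that path on $\gamma_c$. Replacing the segment of $\pi$ between $c$ and $\tilde c$ by $c\to\dots\to w\leftarrow\dots\leftarrow\tilde c$ gives a d-connecting path with fewer colliders.

By \eqref{eq:expansion}, it remains to show that $M_{R_\pi,U_\pi}$ has linearly independent columns. Let $y$ be in its kernel, extended by zero outside $U_\pi$. Then
\[
y_v=\sum_{u\in\Pa(v)}\frac{x_{vu}}{x_{vv}}\,y_u\qquad\text{for all }v\in R_\pi .
\]
By \eqref{eq:UR} and the first claim, this applies to all free vertices and to $s(c)$, where $y_{s(c)}=0$. Substituting repeatedly expresses $y_{s(c)}$ as a sum over the directed paths from $Z$ to $s(c)$ with free inner vertices. By the two claims, this sum is a positive multiple of $y_c$. Hence $y$ vanishes on $Z$. It then vanishes on the free vertices, by induction along a topological ordering.
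\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
If $S$ d-separates $i$ and $j$, then $\rho_{ij\cdot S}=0$ by the global Markov property \cite{Lau96}, and there is no open thread by Theorem~\ref{thm:sign}. Otherwise Lemma~\ref{lem:strict} gives an open thread whose term in \eqref{eq:expansion} never vanishes. This proves (a), and it shows that the values lie in the stated intervals in (b) and (c).

Given an open thread $\pi$, take $\mu$ and $\theta^0$ as in the proof of Theorem~\ref{thm:sign}. Let $P_i$ be the principal minor of $Q$ obtained by deleting the variable node $i$, and define $P_j$ likewise. Cramer's rule gives $\rho_{ij\cdot S}=P/\sqrt{P_iP_j}$. Deleting one end of $\pi$ from $\pi\cup\mu$ leaves a graph with exactly one perfect matching, so \eqref{eq:principal} gives $P_i(\theta^0)=P_j(\theta^0)=1$. Thus $\rho_{ij\cdot S}\to\sgn\pi$ as $\theta\to\theta^0$. Also $\rho_{ij\cdot S}\to0$ as $\Lambda\to0$ with $D$ fixed. Since $\BBM_{++}(G)$ is connected and $|\rho_{ij\cdot S}|<1$, the result follows.
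\end{proof}

Recall that a distribution is \emph{faithful} to $G$ if $\rho_{ij\cdot S}$ vanishes only under d-separation. By Theorem~\ref{thm:range}, positive coefficients allow faithfulness to fail at $(i,j,S)$ exactly in case (d).

\begin{corollary}
All distributions in $\BBM_{++}(G)$ are faithful to $G$ if and only if the skeleton of $G$ is a forest.
\end{corollary}

\begin{proof}
If the skeleton is a forest, then so is $\Gamma$, and there is at most one thread from $i$ to $j$. Otherwise take a cycle of the skeleton. It has $c\ge1$ colliders. If $c$ is odd, let $S$ consist of all of them, and let $i,j$ be the two neighbors on the cycle of one of them. If $c$ is even, let $j$ be one of them, let $i$ be a neighbor of $j$ on the cycle, and let $S$ consist of the others. In both cases the two arcs of the cycle between $i$ and $j$ are threads of opposite parities with $Z=\emptyset$.
\end{proof}

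\section{Illustrative examples}\label{sec:examples}

The first example shows why (T1) must allow repeated vertices.

\begin{example}
In the DAG \eqref{eq:six} there are two threads from $1$ to $2$ given $\{5,6\}$:
\[
1\to2\qquad\text{and}\qquad1\to2\leftarrow3\to5\leftarrow4\to6\leftarrow2 .
\]
The second has three colliders, and it visits $2$ once as a collider and once as a top. Both have $Z=\emptyset$, so both are open. At the parameters used in \eqref{eq:sixcov}, their terms in \eqref{eq:expansion} are $5$ and $-a$.
\end{example}

In the other direction, the sign suggested by a d-connecting path may never occur. This is the reason for the disjointness in (T3).

\begin{example}
Let $G$ have the arrows $1\to3\leftarrow5\to4\leftarrow2$ and $3\to6\leftarrow4$, and let $S=\{6\}$. The threads from $1$ to $2$ are the two d-connecting paths
\[
1\to3\leftarrow5\to4\leftarrow2\qquad\text{and}\qquad1\to3\to6\leftarrow4\leftarrow2 .
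\]
The first has two colliders, but it is not open, because both need the vertex $6$. Hence $\rho_{12\cdot6}<0$ throughout $\BBM_{++}(G)$.
\end{example}

Nor is it enough to ask whether the monomials of $\Delta$ all have the same sign.

\begin{example}\label{ex:monomials}
Let $G$ have the arrows $1\to2$ and $1\to5$, together with all four arrows from $\{3,4\}$ to $S=\{5,6\}$. The only thread from $1$ to $2$ is $1\to2$, so $\Delta>0$ on $\BBM_{++}(G)$. The coefficient of $d_1d_3d_4$ in $\Delta$ is
\[
\Lambda_{21}(\Lambda_{53}\Lambda_{64}-\Lambda_{54}\Lambda_{63})^2,
\]
which has a negative term.
\end{example}

\section{Inclusion for CIS models}\label{sec:inclusion}

Let $\prec$ be a linear ordering of $V$, and for $i\prec j$ put $S_{ij}=\{u:u\prec j\}\setminus\{i\}$. By \cite[Lemma~2.2]{LHUZ}, a Gaussian distribution is CIS in this ordering exactly when $\rho_{ij\cdot S_{ij}}\ge0$ for all $i\prec j$. Denote the set of these distributions by $\CIS_\prec$. By \cite[Theorem~2.5]{LHUZ},
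\begin{equation}\label{eq:cis}
\BBM_+(H)=\BBM(H)\cap\CIS_\prec\qquad\text{for every topological ordering $\prec$ of $H$.}
\end{equation}
Other orderings can be CIS for a whole model as well. The next result finds all of them.

\begin{theorem}\label{thm:cis}
We have $\BBM_+(G)\subseteq\CIS_\prec$ if and only if, for every vertex $v$ with at least two parents, all parents of $v$ precede all descendants of $v$.
\end{theorem}

\begin{proof}
Suppose that the condition fails at $v$. Let $j$ be the last parent of $v$ with respect to $\prec$, and let $i$ be another parent. Some descendant of $v$ precedes $j$, and so it lies in $S_{ij}$. A shortest directed path from $v$ to $S_{ij}$ avoids $i$ and $j$ by acyclicity. Hence $i\to v\leftarrow j$ is an open thread of sign $-1$ given $S_{ij}$. By Theorem~\ref{thm:sign} the inclusion fails.

Suppose now that the condition holds. It suffices to show that an open thread from $i$ to $j$ given $S=S_{ij}$ has no collider. Assume that it has one, and let $c$ be the collider that comes last in some topological ordering of $G$. Walking from a top towards a collider follows the arrows until the first collider is reached. So every top is a proper ancestor of a collider, and hence no top is a descendant of $c$. By (T3), or because $c\in S$, the vertex $c$ has a descendant $s\in S$.

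The two neighbors of $c$ on the thread are non-collider occurrences of parents $p,q$ of $c$. They are distinct by (T1) and lie outside $S$ by (T2). The condition gives $p,q\prec s\prec j$, so both belong to $S\cup\{i\}$. This forces $p=q=i$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:inclusion}
For DAGs $G$ and $H$ on $V$, we have $\BBM_+(G)\subseteq\BBM_+(H)$ if and only if
\begin{enumerate}
\item[(i)] $\BBM(G)\subseteq\BBM(H)$, and
\item[(ii)] for every $v$ with at least two parents in $G$, each parent of $v$ in $G$ is an ancestor in $H$ of each descendant of $v$ in $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Within the positive definite cone, $\BBM(H)$ is defined by the vanishing of certain minors. These are polynomials in the parameters $(\Lambda,D)$ of $G$, and a polynomial that vanishes on the positive orthant is zero. So (i) is equivalent to $\BBM_+(G)\subseteq\BBM(H)$. One vertex precedes another in all topological orderings of $H$ exactly when it is a proper ancestor of it in $H$. By Theorem~\ref{thm:cis}, (ii) is thus equivalent to $\BBM_+(G)\subseteq\CIS_\prec$ for all these orderings. Now apply \eqref{eq:cis}.
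\end{proof}

Inclusion of ordinary DAG models is generated by adding arrows and flipping covered arrows \cite{Chi02}. Equality of positive models is generated by flipping \emph{trivially covered} arrows, that is, arrows $u\to v$ with $\Pa(u)=\emptyset$ and $\Pa(v)=\{u\}$ \cite[Theorem~4.3]{LHUZ}. One might expect additions and trivially covered flips to generate inclusion of positive models. They do not.

\begin{example}
Let $G$ be $1\to2\to3$, and let $H$ be the complete DAG with ordering $1,3,2$. Then $\BBM_+(G)\subseteq\BBM_+(H)$ by Corollary~\ref{cor:inclusion}. Trivially covered flips turn $G$ only into $1\leftarrow2\to3$ or $1\leftarrow2\leftarrow3$. Adding the missing arrow to any of these three DAGs gives a complete DAG in which $2$ is not last, and further flips only exchange its first two vertices. So $H$ is never reached.
\end{example}

\section{Finding the sign of a minor}\label{sec:algorithm}

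\subsection{A randomized algorithm}
There can be exponentially many thread systems, and (T1) and (T3) are both global conditions. Nevertheless the criterion can be checked efficiently.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that, given $(G,A,B,S)$ and a sign $\epsilon$, runs in time polynomial in $m$ and has the following property. If $\epsilon$ is not attainable, it answers no. If $\epsilon$ is attainable, it answers yes with probability at least $1/2$.
\end{theorem}

The sizes of $A$, $B$ and $S$ are unrestricted, and $t$ repetitions reduce the error probability to $2^{-t}$. The idea is to isolate the terms of one sign in \eqref{eq:expansion}. Put
\[
P_\epsilon=\sum_{\Pi:\ \sgn\Pi=\epsilon}x^\Pi W_\Pi,\qquad\text{so that}\qquad P=P_{+}-P_{-}.
\]
Let $\bar M$ and $\bar Q^{A,B}$ be obtained from the symbolic matrices $M$ and $Q^{A,B}$ by erasing all minus signs, and let $\bar P=\per\bar Q^{A,B}$ be the permanent.

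\begin{lemma}\label{lem:mod4}
In $\mathbb Z[\theta]$ we have
\begin{equation}\label{eq:mod4}
\bar P+\epsilon P\equiv2P_\epsilon\pmod4 .
\end{equation}
Moreover, $P_\epsilon\not\equiv0\pmod2$ if and only if $\epsilon$ is attainable.
\end{lemma}

\begin{proof}
Splitting permutations as in the proof of Lemma~\ref{lem:expansion} gives $\bar P=\sum_\Pi x^\Pi\bar W_\Pi$, where $\bar W_\Pi$ is the principal permanent on the nodes missed by $\Pi$. A permutation contributing to it maps $U_\Pi$ onto a set $J$ of equation nodes, maps $J$ onto $U_\Pi$, and fixes the other equation nodes. Hence
\[
\bar W_\Pi=\sum_{J\subseteq R_\Pi,\ |J|=|U_\Pi|}d^{R_\Pi\setminus J}\big(\per\bar M_{J,U_\Pi}\big)^2 .
\]
We have $\per\bar M_{J,U_\Pi}\equiv\det M_{J,U_\Pi}\pmod2$, and $(f+2h)^2\equiv f^2\pmod4$ for all $f,h\in\mathbb Z[\theta]$. Thus $\bar W_\Pi\equiv W_\Pi\pmod4$. It follows that $\bar P\equiv P_++P_-\pmod4$, which gives \eqref{eq:mod4}.

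Squaring is additive modulo $2$. Therefore
\[
P_\epsilon\equiv\sum_{\Pi:\ \sgn\Pi=\epsilon}\ \sum_\mu x^\Pi\,(x^\mu)^2\,d^{R_\Pi\setminus\mu(U_\Pi)}\pmod2,
\]
where $\mu$ runs over the matchings of $U_\Pi$ into $R_\Pi$. Each monomial determines its pair $(\Pi,\mu)$: the edges of exponent one form $\Pi$, and those of exponent two form $\mu$. So nothing cancels, and the sum is non-zero exactly when an open system of sign $\epsilon$ exists. Theorem~\ref{thm:sign} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $r$ be the least integer with $2^r\ge4m$. By exhaustive search, find a monic polynomial $g$ of degree $r$ with coefficients in $\{0,1\}$ that is irreducible modulo $2$, and put $\mathcal E=(\mathbb Z/4\mathbb Z)[z]/(g)$. Then $\mathcal E/2\mathcal E$ is the field $\mathbb F_{2^r}$. Since $\mathcal E$ is free over $\mathbb Z/4\mathbb Z$, an element $y\in\mathcal E$ satisfies $2y=0$ exactly when its image in $\mathbb F_{2^r}$ is zero.

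The permanent of an $n\times n$ matrix over $\mathcal E$ can be computed in time polynomial in $n$ and $r$ \cite[Section~3.3]{BHK22}. The same holds for the determinant, by a division-free algorithm \cite{Ber84}. Our matrices have order at most $2m$, so the following procedure runs in polynomial time.
\begin{enumerate}
\item Choose the entries of $\theta$ independently and uniformly in $\mathbb F_{2^r}$, and lift them to $\mathcal E$.
\item Compute $\per\bar Q^{A,B}+\epsilon\det Q^{A,B}$ in $\mathcal E$.
\item Answer yes if the result is non-zero, and no otherwise.
\end{enumerate}
By \eqref{eq:mod4}, the answer is yes exactly when $P_\epsilon(\theta)\ne0$ in $\mathbb F_{2^r}$. By Lemma~\ref{lem:mod4}, this never happens if $\epsilon$ is not attainable. If $\epsilon$ is attainable, then $P_\epsilon$ is a non-zero polynomial over $\mathbb F_2$ of degree at most $2m$. By the Schwartz--Zippel lemma \cite{Sch80}, it vanishes at $\theta$ with probability at most $2m/2^r\le1/2$.
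\end{proof}

\begin{remark}
Suppose that some arrows are instead prescribed to have negative coefficients. Change the signs of the corresponding entries of $M$, and multiply $\sgn\Pi$ by $-1$ for each such arrow on $\Pi$. Then Theorems~\ref{thm:sign} and~\ref{thm:alg} hold with the same proofs. The strictness in Theorem~\ref{thm:range} does use positivity, since directed paths from a collider to $S$ could otherwise cancel.
\end{remark}

\subsection{Even cycles and feedback}
Both d-separation and trek separation can be checked by elementary graph algorithms. The next result indicates that signs are harder.

\begin{proposition}\label{prop:even}
Deciding whether a directed graph has a directed cycle of even length reduces in polynomial time to deciding whether $-1$ is attainable.
\end{proposition}

\begin{proof}
Let $L$ be a loopless directed graph on $[k]$. Let $G$ have vertex set $A\cup B$, with arrows $a_l\to b_l$ for all $l$ and $a_l\to b_n$ for all arcs $l\to n$ of $L$. Take $S=\emptyset$. Each vertex is an end of a walk, so by (T1) only a top can occur again, and it must then be a collider. The vertices of $B$ are never tops and those of $A$ are never colliders. Hence the thread systems are the perfect matchings of $G$, and all are open. They correspond to the permutations $\tau$ whose non-trivial cycles are cycles of $L$. Such a permutation can be odd exactly when $L$ has an even cycle.
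\end{proof}

A deterministic polynomial-time algorithm for the even cycle problem was obtained from the structure theory of \cite{RST99,McC04}. We do not know whether Theorem~\ref{thm:alg} can be derandomized, even for $k=1$.

Finally, acyclicity is essential. For a directed graph with cycles, define the positive model by \eqref{eq:sem}, with $\Lambda\ge0$ of spectral radius less than $1$.

\begin{proposition}\label{prop:feedback}
For directed graphs with cycles, it is NP-hard to decide whether $\Delta$ takes a negative value on the positive model, even when $k=2$ and $S=\emptyset$.
\end{proposition}

\begin{proof}
It is NP-complete to decide whether a directed graph has vertex-disjoint directed paths from $a_1$ to $b_2$ and from $a_2$ to $b_1$ \cite{FHW80}. We may delete all arrows into $a_1$ and $a_2$. With $M=I-\Lambda$, we then have $\Sigma_{ab}=d_a(M^{-\top})_{ab}$ for $a\in A$. Apply the column replacement and the permutation expansion from Lemma~\ref{lem:expansion} to $M^\top$ in place of $Q$. This gives
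\[
\Delta\cdot\det M=d_{a_1}d_{a_2}\sum_\Pi\sgn(\tau)\,\Lambda^\Pi\det M_{F,F}.
\]
Here $\Pi$ runs over the pairs of disjoint directed paths from $a_l$ to $b_{\tau(l)}$, $\Lambda^\Pi$ is the product of their coefficients, and $F$ is the set of vertices they miss. Every principal submatrix of $\Lambda$ has spectral radius less than $1$, so all principal minors of $M$ are positive. Thus $\Delta\ge0$ if the required paths do not exist. If they exist, put $\Lambda=1$ on their arrows and $\Lambda=0$ elsewhere. Then $\Lambda$ is nilpotent and $\Delta=-d_{a_1}d_{a_2}<0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ber84} S.~J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, \emph{Inform. Process. Lett.} 18 (1984).

\bibitem{BH19} A.~Bj\"orklund and T.~Husfeldt, Shortest two disjoint paths in polynomial time, \emph{SIAM J. Comput.} 48 (2019).

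\bibitem{BHK22} A.~Bj\"orklund, T.~Husfeldt and P.~Kaski, The shortest even cycle problem is tractable, \emph{Proc. STOC} (2022); arXiv:2111.02992.

\bibitem{BS95} R.~A. Brualdi and B.~L. Shader, \emph{Matrices of Sign-Solvable Linear Systems}, Cambridge University Press, 1995.

\bibitem{Chi02} D.~M. Chickering, Optimal structure identification with greedy search, \emph{J. Mach. Learn. Res.} 3 (2002).

\bibitem{DST13} J.~Draisma, S.~Sullivant and K.~Talaska, Positivity for Gaussian graphical models, \emph{Adv. in Appl. Math.} 50 (2013); arXiv:1210.0390.

\bibitem{FHW80} S.~Fortune, J.~Hopcroft and J.~Wyllie, The directed subgraph homeomorphism problem, \emph{Theoret. Comput. Sci.} 10 (1980).

\bibitem{JW05} B.~Jones and M.~West, Covariance decomposition in undirected Gaussian graphical models, \emph{Biometrika} 92 (2005).

\bibitem{Lau96} S.~L. Lauritzen, \emph{Graphical Models}, Oxford University Press, 1996.

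\bibitem{LUSB14} S.~Lin, C.~Uhler, B.~Sturmfels and P.~B\"uhlmann, Hypersurfaces and their singularities in partial correlation testing, \emph{Found. Comput. Math.} 14 (2014); arXiv:1209.0285.

\bibitem{LHUZ} A.~Lodhia, J.-C. H\"utter, C.~Uhler and P.~Zwiernik, Positivity in linear Gaussian structural equation models, arXiv:2305.19884 (2023).

\bibitem{McC04} W.~McCuaig, P\'olya's permanent problem, \emph{Electron. J. Combin.} 11 (2004).

\bibitem{Pen20a} J.~M. Pe\~na, Factorization of the partial covariance in singly-connected path diagrams, arXiv:2002.05226 (2020).

\bibitem{Pen20b} J.~M. Pe\~na, Towards conditional path analysis, arXiv:2012.11281 (2020).

\bibitem{RST99} N.~Robertson, P.~D. Seymour and R.~Thomas, Permanents, Pfaffian orientations, and even directed circuits, \emph{Ann. of Math.} 150 (1999).

\bibitem{Sch80} J.~T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, \emph{J. ACM} 27 (1980).

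\bibitem{STD10} S.~Sullivant, K.~Talaska and J.~Draisma, Trek separation for Gaussian graphical models, \emph{Ann. Statist.} 38 (2010); arXiv:0812.1938.

\bibitem{Val79} L.~G. Valiant, The complexity of computing the permanent, \emph{Theoret. Comput. Sci.} 8 (1979).

\bibitem{VR09} T.~J. VanderWeele and J.~M. Robins, Minimal sufficient causation and directed acyclic graphs, \emph{Ann. Statist.} 37 (2009); arXiv:0906.1720.

\bibitem{VR10} T.~J. VanderWeele and J.~M. Robins, Signed directed acyclic graphs for causal inference, \emph{J. R. Stat. Soc. Ser. B} 72 (2010).

\bibitem{VY89} V.~V. Vazirani and M.~Yannakakis, Pfaffian orientations, 0-1 permanents, and even cycles in directed graphs, \emph{Discrete Appl. Math.} 25 (1989).

\bibitem{Wel90} M.~P. Wellman, Fundamental concepts of qualitative probabilistic networks, \emph{Artificial Intelligence} 44 (1990).

\end{thebibliography}

\end{document}
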